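\documentclass[pmlr]{jmlr}
\usepackage{amsmath,enumitem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\eps}{\varepsilon}

\title[Efficient Estimation in Linear SEMs]{The Efficiency Bound for Linear Structural Equation Models on Mixed Graphs and an Estimator That Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear structural equation models on mixed graphs allow the errors to be arbitrarily dependent along bidirected edges and require independence otherwise. Half-trek estimators of the edge coefficients are asymptotically normal in these models, but the best possible asymptotic variance has been unknown. We determine it. For every acyclic graph and every error law with four moments, an explicit information functional either gives the exact local asymptotic minimax risk or shows that the rate $\sqrt n$ is impossible. No density, smoothness or positivity is assumed. The same holds for cyclic graphs if the errors on cycles have conditional densities. A single one-step estimator attains the bound at all identified parameters with nondegenerate information, and its Wald regions are locally uniformly valid. For an open dense set of error laws, a path criterion decides when the information is nondegenerate. This yields efficient estimators for effects that the covariance matrix does not identify.
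\end{abstract}

\section{Introduction}

A linear structural equation model (SEM) on a directed mixed graph $G=(V,D,B)$ postulates
\[
X_v=\sum_{w\in\pa(v)}\beta_{wv}X_w+\eps_v,\qquad v\in V .
\]
Two groups of errors are independent if no bidirected edge joins them \citep{Richardson2003}. Apart from this, the error law is unknown, so the model accommodates nonlinear and non-Gaussian confounding. We ask how accurately $\beta$ can be estimated in this model, and by which estimator.

\paragraph{Half-trek estimators.}
The half-trek criterion (HTC) of \citet{Foygel2012} recovers $\beta$ from the covariance matrix through a sequence of instrumental variable equations. \citet{MSD2026} derive the influence function of the resulting estimator. They show that its variance depends on the choice of witness sets, and they ask for which graphs it reaches the semiparametric efficiency bound. That bound was not available. Independence also identifies more coefficients than covariances do. \citet{TDE2024} characterize these coefficients in acyclic graphs and propose heuristics for estimating them. We know of no convergence rate for their setting.

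\paragraph{The efficiency gap.}
Every independence statement supplies moment conditions, and these supply estimators. The difficulty is to prove that the model contains no further information. The usual route is to show that every perturbation allowed by the linearized constraints comes from a path inside the model \citep{Newey2004}. For a general bidirected graph the constraints overlap, the likelihood does not factorize, and this claim can be false (Example~\ref{ex:fail}). Moreover, the score for $\beta$ exists only if the errors have a differentiable density.

\paragraph{Efficiency under independence restrictions.}
Efficient procedures are known for the location problem \citep{Stone1975}, for independent component analysis \citep{ChenBickel2006}, and for the linear front-door graph \citep{MareisDrton2026}. \citet{GuoPerkovic2022} treat covariance-based estimators without confounding. Efficiency through a growing number of moments goes back to \citet{Chamberlain1987}; see also \citet{CarrascoFlorens2014}. The closest precursor of our estimator is that of \citet{Poirier2017}, who uses covariances of complex exponentials in econometric models with independence restrictions. For Markov models, \citet{PhungShpitser2026} describe the tangent space as the intersection of the tangent spaces of the single constraints. \citet{Wei2026} derives it for strictly positive nested Markov models on finite state spaces. \citet{Nabi2026} treat one nested constraint and leave the case of several open. Our main new step is a lower bound that matches the moment-based estimator for all bidirected graphs, without regularity of the error law.

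\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*), itemsep=3pt, leftmargin=2em]
\item \textbf{Efficiency bound.} We give an explicit matrix $\cV(\theta)$ that bounds the local asymptotic risk of every estimator (Theorem~\ref{thm:lower}). At sufficiently regular laws it is the classical semiparametric bound (Proposition~\ref{prop:classical}).
\item \textbf{Efficient estimator.} One correction step, started from any HTC estimator or from a minimum distance estimator, attains $\cV(\theta)$ (Theorem~\ref{thm:upper}). The HTC estimator itself is efficient throughout the model for no graph with a directed edge (Proposition~\ref{prop:ineff}).
\item \textbf{Graphical criterion.} A path condition decides for which coefficients the bound is generically finite (Theorem~\ref{thm:criterion}). In acyclic graphs, for almost all $\beta$ and a dense set of error laws, each coefficient is either unidentified or efficiently estimable at rate $\sqrt n$ (Theorem~\ref{thm:acyclic}).
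\end{enumerate}

\paragraph{Organisation.}
Section~\ref{sec:model} defines the model and the information. Sections~\ref{sec:bound} and~\ref{sec:est} present the lower bound and the estimator, and Section~\ref{sec:graph} gives the graphical criterion. Appendix~\ref{app:ass} lists four conditions, each of which is assumed only where it is named. Proofs are in Appendix~\ref{app:proofs}.

\section{The Model and Its Information}\label{sec:model}

\subsection{Directed Mixed Graphs}

The graph $G=(V,D,B)$ has $d$ nodes, directed edges $D\neq\emptyset$, bidirected edges $B$, and no self-loops. Directed cycles are allowed. Let $N(v)$ consist of $v$ and all $w$ with $w\leftrightarrow v$. Two disjoint sets $A,C\subseteq V$ are \emph{separated} if no bidirected edge joins them. We identify $\R^D$ with the $d\times d$ matrices supported on $D$.

\subsection{The Semiparametric Model}

\begin{definition}[Model]
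Let $\cB=\{\beta\in\R^D:\det(\Id-\beta)\ne0\}$. Let $\cE$ be the set of laws $P$ on $\R^V$ with mean zero and finite fourth moments under which $\eps_A$ and $\eps_C$ are independent for all separated $A,C$. For $\theta=(\beta,P)\in\Theta=\cB\times\cE$, we observe $n$ independent copies of
\[
X=T_\beta\,\eps,\qquad T_\beta=(\Id-\beta)^{-\top},\qquad \eps\sim P .
\]
\end{definition}

The independence requirement is equivalent to the connected set Markov property, so this is the model of \citet{MSD2026}. We give $\Theta$ the metric $|\beta-\beta'|+W_4(P,P')$, where $W_4$ is the Wasserstein distance, and write $U_\delta(\theta)$ for its balls. Convergence in $W_4$ means weak convergence together with convergence of fourth moments.

The residual at $b\in\R^D$ is $\eps(b)=(\Id-b)^\top X$. For $\Delta\in\R^D$,
\begin{equation}\label{eq:resid}
\eps(\beta+\Delta)=(\Id-M_\Delta)\,\eps,\qquad M_\Delta:=\Delta^\top T_\beta .
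\end{equation}
We call $\theta$ \emph{identified} if $b=\beta$ is the only $b\in\cB$ for which the law of $\eps(b)$ lies in $\cE$.

\subsection{The Information $\cI_\theta$}

A \emph{wave} on $A\subseteq V$ is a function $\cos(u^\top x_A)$ or $\sin(u^\top x_A)$. Let $\cH_P$ be the linear span of the coordinates $x_v$ and of the products
\[
(f-Pf)(g-Pg),\qquad f,g\text{ waves on separated sets.}
\]
Every $h\in\cH_P$ gives a moment condition $\E h(\eps)=0$. Its sensitivity to $\beta$ is the vector
\[
L_\theta h=\bigl(\E[X_w\,\partial_vh(\eps)]\bigr)_{w\to v\in D},
\qquad\text{so that}\qquad
\Delta^\top L_\theta h=\E[(M_\Delta\eps)^\top\nabla h(\eps)] .
\]

\begin{definition}[Information]
The information at $\theta$ in direction $\Delta\in\R^D$ is
\begin{equation}\label{eq:info}
\cI_\theta(\Delta)=\sup_{h\in\cH_P}\bigl\{2\Delta^\top L_\theta h-\E h(\eps)^2\bigr\}\in[0,\infty].
\end{equation}
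We call $\theta$ \emph{informative} if $\cI_\theta(\Delta)>0$ for all $\Delta\neq0$.
\end{definition}

For finite $K$, rescaling $h$ shows that $\cI_\theta(\Delta)\le K$ if and only if $(\Delta^\top L_\theta h)^2\le K\,\E h^2$ for all $h\in\cH_P$. The definition is modelled on the variational form of Fisher information in \citet{Huber1964}.

To compute $\cI_\theta$, let $h_1,\dots,h_d$ be the coordinates. Let $h_j=(f_j-Pf_j)(g_j-Pg_j)$, $j>d$, run through all products with rational frequencies. Allowing repetitions, we arrange that the frequencies in $h_j$ have length at most $j$. Put $h^{(k)}=(h_1,\dots,h_k)^\top$, let $\Gamma_k$ have rows $(L_\theta h_j)^\top$, $j\le k$, and set
\[
\Sigma_k=\E[h^{(k)}h^{(k)\top}],\qquad \Psi_k=(\Sigma_k+k^{-1}\Id)^{-1},\qquad \cI_k=\Gamma_k^\top\Psi_k\Gamma_k .
\]

\begin{lemma}[Computing the bound]\label{lem:compute}
Each matrix $\cI_k$ is continuous in $\theta$, and $\Delta^\top\cI_k\Delta$ increases to $\cI_\theta(\Delta)$. If $\theta$ is informative, then $\cI_k$ is invertible for large $k$, and $\cI_k^{-1}$ decreases to a matrix $\cV(\theta)$ with
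\begin{equation}\label{eq:dual}
c^\top\cV(\theta)c=\sup_\Delta\{2c^\top\Delta-\cI_\theta(\Delta)\},\qquad c\in\R^D .
\end{equation}
\end{lemma}

The matrix $\cV(\theta)$ is singular when the information is infinite in some direction, as happens for discrete errors.

\section{The Efficiency Bound}\label{sec:bound}

We first construct submodels at regular error laws. We then approximate an arbitrary law by regular ones that carry almost no extra information.

\subsection{Submodels and the Efficient Score}

For $Q\in\cE$, let $\cT_Q$ be the space of mean-zero functions in $L^2(Q)$ that are orthogonal to $\cH_Q$. If a continuous path in $\cE$ is differentiable in quadratic mean at $Q$, then differentiating the constraints shows that its score lies in $\cT_Q$. The converse can fail, even after taking closed linear spans.

\begin{example}[Linearized constraints need not integrate]\label{ex:fail}
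On six nodes, join all pairs by bidirected edges except $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$. Let $y_1,y_2,y_3,y_5,\xi_1,\dots,\xi_6$ be independent uniform signs, and put
\[
y_4=y_1y_2y_3,\qquad y_6=y_5(y_1-y_2+3y_3),\qquad \eps_v=\xi_v(6+y_v).
\]
The law $Q$ of $\eps$ is in $\cE$, and we may regard $y_v$ as a bounded function of $\eps_v$. The function $y_1+y_2$ lies in $\cT_Q$: it is orthogonal to the coordinates and to $y_1y_2=y_3y_4$, and its conditional mean given $(y_5,y_6)$ is zero.

Now take any path in $\cE$ with score $s$ at $Q$, and let $\mu_v=\E[sy_v]$. The path puts mass $o(t^2)$ outside the support of $Q$. On that support,
\[
y_3=y_5\,\mathrm{sign}(y_6),\qquad y_1-y_2+3y_3=y_5y_6,\qquad y_1y_2=y_3y_4 .
\]
Taking expectations along the path and using independence gives $\mu_3=0$, $\mu_1=\mu_2$ and $\mu_1\mu_2=\mu_3\mu_4$. So every score is orthogonal to $y_1$, whereas $y_1+y_2$ is not.
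\end{example}

The converse does hold for \emph{minorized} laws, under which the conditional law of each error given the others dominates a fixed measure (condition~\ref{a:minor}). An example is a bounded confounding term plus independent noise with a positive continuous density. The proof extends the M\"obius parametrization of \citet{DrtonRichardson2008} from binary variables to measures.

\begin{lemma}[Exact submodels]\label{lem:paths}
Let $Q\in\cE$ be minorized. Then the bounded functions are dense in $\cT_Q$. Moreover, there is a constant $K$ such that every $s\in\cT_Q$ with $\|s\|_\infty\le1/K$ admits a law $Q_s\in\cE$ with
\[
\|dQ_s/dQ-1-s\|_\infty\le K\|s\|_\infty^2 .
\]
\end{lemma}

Hence $\cT_Q$ is the nuisance tangent space at minorized laws. Suppose that $Q$ is also \emph{smooth}, with a density $q$ of finite Fisher information (condition~\ref{a:smooth}). Define
\[
\zeta_\Delta(x)=-\operatorname{tr}M_\Delta-(M_\Delta x)^\top\nabla\log q(x),
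\]
and let $\zeta_\Delta^*$ be its projection onto the closure of $\cH_Q$ in $L^2(Q)$.

\begin{proposition}[Efficient score]\label{prop:classical}
Let $\theta=(\beta,Q)$ with $Q$ smooth and minorized. For $\Delta_1,\dots,\Delta_r\in\R^D$ and bounded $s_1,\dots,s_r\in\cT_Q$, the submodel
\[
t\mapsto\bigl(\beta+\textstyle\sum_jt_j\Delta_j,\;Q_{\sum_jt_js_j}\bigr)
\]
is continuous and differentiable in quadratic mean at $t=0$, with scores $\zeta_{\Delta_j}+s_j$. The efficient score in direction $\Delta$ is $\zeta^*_\Delta$, and $\cI_\theta(\Delta)=\E(\zeta_\Delta^*)^2$.
\end{proposition}

\subsection{The Bound at Arbitrary Error Laws}

The information is lower semicontinuous, so it can jump upwards under small perturbations of the error law. The next lemma gives an approximation along which it does not. Condition~\ref{a:cycle} asks that errors on directed cycles have conditional densities. It is void for acyclic graphs.

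\begin{lemma}[Smoothing without gain of information]\label{lem:smooth}
Let $\theta=(\beta,P)$ satisfy~\ref{a:cycle}. There are smooth, minorized laws $Q_m\in\cE$ with $Q_m\to P$ in $W_4$, and numbers $\eta_m\to0$, such that
\[
\cI_{(\beta,Q_m)}(\Delta)^{1/2}\le\cI_\theta(\Delta)^{1/2}+\eta_m|\Delta|\qquad\text{for all }\Delta\in\R^D .
\]
If $P$ has a Lebesgue density, then $Q_m\to P$ also in total variation.
\end{lemma}

A \emph{loss} is a Lipschitz function $\ell:\R^D\to[0,1]$ with symmetric convex sublevel sets.

\begin{theorem}[Efficiency bound]\label{thm:lower}
Let $\theta_0=(\beta_0,P_0)$ satisfy~\ref{a:cycle}, let $\bar\beta_n$ be any sequence of estimators, and let $\delta>0$.
\begin{enumerate}[label=(\roman*), itemsep=3pt, leftmargin=2em]
\item If $\theta_0$ is informative, then for every loss $\ell$,
\[
\liminf_{n\to\infty}\ \sup_{\theta\in U_\delta(\theta_0)}\E_\theta\,\ell\bigl(\sqrt n(\bar\beta_n-\beta)\bigr)\ \ge\ \E\,\ell\bigl(\mathcal N(0,\cV(\theta_0))\bigr).
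\]
\item If $\cI_{\theta_0}(\Delta)=0$ and $c^\top\Delta\ne0$, then for every $K<\infty$,
\[
\sup_{\theta\in U_\delta(\theta_0)}\Pr\nolimits_\theta\bigl(\sqrt n\,|c^\top(\bar\beta_n-\beta)|>K\bigr)\to1 .
\]
\end{enumerate}
If $P_0$ has a Lebesgue density, both statements remain true when $P$ is further restricted to any total variation ball around $P_0$.
\end{theorem}

This is the local minimax formulation of \citet{Hajek1972}. By Lemmas~\ref{lem:compute} and~\ref{lem:smooth}, $\cV(\theta_0)$ is also the limit of the classical semiparametric bounds $\cV(\beta_0,Q_m)$.

\section{Efficient Estimation and Inference}\label{sec:est}

\subsection{The Estimator}

For $j\le d$, let $\hat m_j(b)$ be the sample mean of $\eps_j(b)$. For $j>d$, let it be the sample covariance of $f_j(\eps(b))$ and $g_j(\eps(b))$. A \emph{pilot} at $\theta_0$ is an estimator with $\tilde\beta_n-\beta=O_P(n^{-1/3})$ uniformly on some $U_\delta(\theta_0)$.

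An HTC estimator is a rational function of the sample second moments. It is therefore a pilot wherever its linear systems are invertible. Under~\ref{a:cycle}, such points are informative by Theorem~\ref{thm:lower}(ii). For other graphs we minimize a distance from independence, as in \citet{BrownWegkamp2002} and \citet{TDE2024}:
\begin{equation}\label{eq:pilot}
\tilde\beta_n\in\operatorname*{arg\,min}_{b\in\cB}\ \sum_{j>d}2^{-j}|\hat m_j(b)|+n^{-1/3}\kappa(b),\qquad \kappa(b)=|b|+\|(\Id-b)^{-1}\| .
\end{equation}

\begin{lemma}[Pilot]\label{lem:pilot}
If $\theta_0$ is informative and identified, then \eqref{eq:pilot} is a pilot at $\theta_0$. If $\theta_0$ is only informative, this holds with the minimization restricted to a small closed ball around $\beta_0$.
\end{lemma}

Choose $k=k_n\to\infty$ with $\log k_n/\log n\to0$, and write $\hat m=(\hat m_1,\dots,\hat m_k)^\top$. Let $\hat\Gamma$ be minus the Jacobian of $\hat m$ at $\tilde\beta_n$. Let $\hat\Sigma$ be the sample second moment matrix of $h^{(k)}(\eps(\tilde\beta_n))$, with $Pf_j$ and $Pg_j$ replaced by sample means. The estimator is
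\begin{equation}\label{eq:onestep}
\hat\beta_n=\tilde\beta_n+\hat\cI^{-1}\hat\Gamma^\top\hat\Psi\,\hat m(\tilde\beta_n),\qquad
\hat\Psi=(\hat\Sigma+k^{-1}\Id)^{-1},\qquad \hat\cI=\hat\Gamma^\top\hat\Psi\hat\Gamma .
\end{equation}
If $\hat\cI$ is singular, we set $\hat\beta_n=\tilde\beta_n$. No density is estimated.

\begin{theorem}[Attainment]\label{thm:upper}
Let $\theta_0$ be informative and let $\tilde\beta_n$ be a pilot at $\theta_0$.
\begin{enumerate}[label=(\roman*), itemsep=3pt, leftmargin=2em]
\item \textit{(Influence function.)} Under $\theta_0$,
\[
\sqrt n(\hat\beta_n-\beta_0)=n^{-1/2}\sum_{i\le n}\phi(\eps^{(i)})+o_P(1),\qquad \E[\phi\phi^\top]=\cV(\theta_0).
\]
Here $c^\top\phi$ is the element of least norm in the $L^2(P_0)$-closure of $\{h\in\cH_{P_0}:L_{\theta_0}h=c\}$.
\item \textit{(Risk.)} For every loss $\ell$,
\[
\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{\theta\in U_\delta(\theta_0)}\E_\theta\,\ell\bigl(\sqrt n(\hat\beta_n-\beta)\bigr)\ \le\ \E\,\ell\bigl(\mathcal N(0,\cV(\theta_0))\bigr).
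\]
\item \textit{(Wald regions.)} Let $H$ be an $r\times|D|$ matrix of rank $r$. The event
\[
n(\hat\beta_n-\beta)^\top H^\top(H\hat\cI^{-1}H^\top)^{-1}H(\hat\beta_n-\beta)\le\chi^2_{r,1-\alpha}
\]
has probability at least $1-\alpha-o(1)$, uniformly on some $U_\delta(\theta_0)$. At $\theta_0$ its probability tends to $1-\alpha$ if $H\cV(\theta_0)H^\top$ is invertible.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper}, together with Lemma~\ref{lem:pilot}, determine the local minimax risk at every informative point that satisfies~\ref{a:cycle}. At smooth, minorized laws, $\phi$ is the efficient influence function, so $\hat\beta_n$ is also best regular in the sense of the convolution theorem. The limit does not depend on the pilot. After the correction step, the choice of witness sets thus has no first-order effect.

\subsection{Comparison with Half-Trek Estimators}

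\begin{example}[Instrumental variable]
Consider $1\to2\to3$ with $2\leftrightarrow3$. Let $\Omega=\mathrm{Cov}(\eps)$, with $\beta_{12}^2\Omega_{11}>0$, and let $(\eps_2,\eps_3)$ have a smooth density $p$ with location information matrix $J$. Put $a=(\Delta_{12},\beta_{12}\Delta_{23})^\top$. Integration by parts gives $\Delta^\top L_\theta h=-\E[h\,\eps_1a^\top\nabla\log p]$, and $\eps_1a^\top\nabla\log p$ lies in the closure of $\cH_P$. Hence $\cI_\theta(\Delta)=\Omega_{11}a^\top Ja$. For $\beta_{23}$, the bound and the HTC variance are
\[
\frac{(J^{-1})_{33}}{\beta_{12}^2\Omega_{11}}\qquad\text{and}\qquad\frac{\Omega_{33}}{\beta_{12}^2\Omega_{11}} .
\]
They agree for Gaussian errors, while their ratio is $27/35$ for a bivariate $t_5$ law. The efficiency of the HTC estimator in this graph, stated in the conclusion of \citet{MSD2026}, therefore does not hold throughout the model.
\end{example}

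\begin{proposition}[Room for improvement]\label{prop:ineff}
For every $\eta>0$, the informative points with $\cV(\theta)\prec\eta\,\Id$ form an open dense subset of the informative points.
\end{proposition}

The HTC variance is continuous in $\theta$, and it is positive at nonsingular Gaussian laws by the Cram\'er--Rao inequality. Smooth, minorized laws are dense in $\cE$. So in every HTC-identifiable graph there are smooth, minorized laws at which a given HTC estimator exceeds the classical bound by an arbitrarily large factor.

\section{Which Coefficients Can Be Estimated?}\label{sec:graph}

Following \citet{TDE2024}, define $R_v=\{w\in V:N(w)\not\subseteq N(v)\}$. For $S\subseteq\pa(v)$, let $r_v(S)$ be the largest number of vertex-disjoint directed paths from $R_v$ to $S$, where paths of length zero are allowed. This number is the value of a maximum flow problem. An edge $p\to v$ is \emph{essential} if
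\[
r_v(\pa(v)\setminus\{p\})<r_v(\pa(v)).
\]
The submatrix $T_\beta[S,R_v]$ has rank at most $r_v(S)$, with equality outside a proper algebraic subset of $\cB$; this also holds for cyclic graphs \citep{Woude1991}. We call $\beta$ \emph{generic} if equality holds for all $v$ and $S$.

Let $\fa$ be the set of matrices $M$ with $M_{vw}=0$ whenever $w\in R_v$. It is an algebra containing $\Id$, and its elements map $\cE$ into itself. We call $P\in\cE$ \emph{rigid} if the only matrices $M$ with $\E[(M\eps)^\top\nabla h(\eps)]=0$ for all $h\in\cH_P$ are those in $\fa$.

\begin{theorem}[Graphical criterion]\label{thm:criterion}
Let $G$ be any directed mixed graph.
\begin{enumerate}[label=(\roman*), itemsep=3pt, leftmargin=2em]
\item The rigid laws form an open dense subset of $\cE$.
\item Let $\beta$ be generic and $P$ rigid. The bound $\sup_\Delta\{2\Delta_e-\cI_\theta(\Delta)\}$ for the edge $e$ is finite if and only if $e$ is essential. In particular, $\theta$ is informative if and only if $r_v(\pa(v))=|\pa(v)|$ for all $v$.
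\item If $\beta$ is generic and $e$ is not essential, then $\beta_e$ is not identified, whatever $P$ is.
\end{enumerate}
\end{theorem}

For acyclic graphs, \citet{TDE2024} prove that the essential edges are exactly the generically identified ones, under the non-Gaussianity condition~\ref{a:ds}. We show that all of them can be estimated efficiently, even when other edges are unidentified. For each $v$, choose $\pa'(v)\subseteq\pa(v)$ with
\[
|\pa'(v)|=r_v(\pa'(v))=r_v(\pa(v)),
\]
and let $G'=(V,D',B)$ keep only the directed edges from $\pa'(v)$ to $v$. Every essential edge belongs to $D'$.

\begin{theorem}[All identified effects]\label{thm:acyclic}
Let $G$ be acyclic. The rigid laws that satisfy~\ref{a:ds} are dense in $\cE$. Let $P_0$ be such a law and let $\beta_0$ be generic. Compute \eqref{eq:pilot} and \eqref{eq:onestep} in $G'$. The resulting estimator of the essential coefficients is $\sqrt n$-consistent and asymptotically normal. For every loss that depends only on these coefficients, it is locally asymptotically minimax at $\theta_0$ in the model of $G$.
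\end{theorem}

\begin{example}[Beyond covariances]
Consider $2\leftarrow1\to3$ with $2\leftrightarrow1\leftrightarrow3$. The covariance matrix gives one equation in $\beta_{12}$ and $\beta_{13}$, and it generically determines neither. Since $1\in R_2\cap R_3$, both edges are essential, and Theorem~\ref{thm:acyclic} gives an efficient estimator for them.
\end{example}

\section{Conclusion}

The independence restrictions of a mixed graph carry exactly the information \eqref{eq:info} about the structural coefficients, and one correction step extracts all of it. This holds at every error law for acyclic graphs, and under a density condition for cyclic ones.

Three questions remain. First, at laws that are not smooth and minorized, our lower bound concerns arbitrarily small fixed neighbourhoods. We have not determined the tangent space there, and Example~\ref{ex:fail} shows that it can be smaller than $\cT_Q$. Second, we do not know whether~\ref{a:cycle} can be removed. Third, the results are asymptotic, and we have not studied the finite-sample choice of $k$ or of the frequencies.

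\appendix
\section{Assumptions}\label{app:ass}

For a measure $\mu$ on $\R^V$, we write $\mu_S$ for its marginal on $S\subseteq V$.
\begin{enumerate}[label=(A\arabic*), itemsep=3pt, leftmargin=3em]
\item\label{a:cycle} \textit{(Cycles.)} For every node $v$ on a directed cycle, the conditional law of $\eps_v$ given $\eps_{V\setminus\{v\}}$ almost surely has a Lebesgue density. This holds if $G$ is acyclic or if $P$ has a density.
\item\label{a:minor} \textit{(Minorized law.)} There are $\lambda\in(0,1]$ and probability measures $\nu_v$ on $\R$ such that $Q\ge\lambda\,\nu_v\otimes Q_{V\setminus\{v\}}$ for all $v$.
\item\label{a:smooth} \textit{(Smooth law.)} The law $Q$ has a positive, continuously differentiable density $q$ with $\int(1+|x|^2)|\nabla q|^2/q<\infty$.
\item\label{a:ds} \textit{(Non-Gaussianity.)} If $a^\top\eps$ and $b^\top\eps$ are independent, then $a_wb_y=0$ whenever $w\in N(y)$. This is Assumption~1 of \citet{TDE2024}.
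\end{enumerate}

\section{Proofs}\label{app:proofs}

The letter $K$ denotes constants that may change from line to line. If $\theta_m\to\theta$, the observations can be coupled so that they converge in $L^4$. This gives the continuity in $\theta$ of all moments used below. We also use Anderson's inequality: if $\Sigma\preceq\Sigma'$, then $\E\,\ell(\mathcal N(0,\Sigma))\le\E\,\ell(\mathcal N(0,\Sigma'))$ for every loss \citep[Lemma~8.5]{Vaart1998}.

\subsection*{Proof of Lemma~\ref{lem:compute}}

Continuity of $\cI_k$ follows from that of $\Gamma_k$ and $\Sigma_k$. Completing the square gives
\[
\Delta^\top\cI_k\Delta=\max_{a\in\R^k}\bigl\{2\Delta^\top L_\theta(a^\top h^{(k)})-\E(a^\top h^{(k)})^2-|a|^2/k\bigr\}.
\]
The right side increases to the supremum in \eqref{eq:info} taken over the span of the $h_j$. This is the full supremum, because $L_\theta h$ and $\E h^2$ are continuous in the frequencies.

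The kernels of the $\cI_k$ decrease, so for large $k$ they equal $\{\Delta:\cI_\theta(\Delta)=0\}$. If $\theta$ is informative, $\cI_k^{-1}$ therefore exists for large $k$ and decreases to a limit $\cV$. Since $c^\top\cI_k^{-1}c=\max_\Delta\{2c^\top\Delta-\Delta^\top\cI_k\Delta\}$, we obtain ``$\ge$'' in \eqref{eq:dual}. For the converse, put $\Delta_k=\cI_k^{-1}c$. For $j\le k$,
\[
c^\top\cI_k^{-1}c\le2c^\top\Delta_k-\Delta_k^\top\cI_j\Delta_k .
\]
Letting $k\to\infty$ and then $j\to\infty$ gives $c^\top\cV c\le2c^\top\cV c-\cI_\theta(\cV c)$. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:paths}}

\textbf{Coordinates.} Let $\nu_S=\bigotimes_{v\in S}\nu_v$. For a finite signed measure $\mu$ on $\R^V$, define a signed measure on $\R^S$ by
\[
\mu^S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\,\mu_U\otimes\nu_{S\setminus U}.
\]
Integrating out any one coordinate of $\mu^S$ gives zero. M\"obius inversion gives $\mu=\sum_S\mu^S\otimes\nu_{V\setminus S}$. Write $S_1,\dots,S_r$ for the bidirected components of $S$. For $U\subseteq S$ we have $Q_U=\bigotimes_iQ_{U\cap S_i}$, and hence $Q^S=\bigotimes_iQ^{S_i}$.

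\textbf{Construction.} For $s\in L^2(Q)$ with $Qs=0$, put $\gamma^\emptyset=1$ and
\[
\gamma^S=\bigotimes_{i}\bigl(Q^{S_i}+(sQ)^{S_i}\bigr),\qquad Q_s=\sum_{S\subseteq V}\gamma^S\otimes\nu_{V\setminus S}.
\]
Integrating out any coordinate of $\gamma^U$ gives zero, so $(Q_s)_S=\sum_{U\subseteq S}\gamma^U\otimes\nu_{S\setminus U}$. Thus $Q_s$ has total mass one and univariate marginals $Q_v+(sQ)_v$. If $A,C$ are separated and $U\subseteq A\cup C$, then $\gamma^U=\gamma^{U\cap A}\otimes\gamma^{U\cap C}$. Therefore
\begin{equation}\label{eq:factor}
(Q_s)_{A\cup C}=(Q_s)_A\otimes(Q_s)_C .
\end{equation}

\textbf{Expansion.} Let $s_U=\E_Q[s\mid x_U]$, so that $(sQ)_U=s_UQ_U$. After multiplying out, $Q_s$ is a signed sum of finitely many measures of the form
\[
\Bigl(\prod_{i\in J}s_{U_i}\Bigr)\,Q_U\otimes\nu_{V\setminus U},\qquad U_i\subseteq S_i,\quad U=\bigcup_iU_i,\quad J\subseteq\{1,\dots,r\}.
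\]
Here we used $\bigotimes_iQ_{U_i}=Q_U$. Iterating~\ref{a:minor} gives $Q_U\otimes\nu_{V\setminus U}\le\lambda^{-d}Q$. The terms with $J=\emptyset$ sum to $Q$. The terms with $|J|=1$ sum to $(\Lambda s)Q$, where $\Lambda$ is linear and bounded in both the $L^2(Q)$ and the $L^\infty(Q)$ norm. For $\|s\|_\infty\le1$ it follows that
\[
\|dQ_s/dQ-1-\Lambda s\|_\infty\le K\|s\|_\infty^2 .
\]
Suppose that $\|s\|_\infty$ is small and that $s$ is orthogonal to the coordinates. Then $Q_s$ is a probability measure with mean zero and bounded density with respect to $Q$. By \eqref{eq:factor}, $Q_s\in\cE$.

\textbf{The operator $\Lambda$ fixes $\cT_Q$.} Let $s\in\cT_Q$ and let $A,C$ be separated. The function $s_{A\cup C}-s_A-s_C$ is orthogonal to all products of a wave on $A$ and a wave on $C$. These products span a dense subspace of $L^2(Q_A\otimes Q_C)$, so $s_{A\cup C}=s_A+s_C$. For $U\subseteq S$ we obtain
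\[
(sQ)_U=\sum_i(sQ)_{U\cap S_i}\otimes\bigotimes_{j\ne i}Q_{U\cap S_j},
\qquad\text{and hence}\qquad
(sQ)^S=\sum_i(sQ)^{S_i}\otimes\bigotimes_{j\neq i}Q^{S_j}.
\]
The last expression is the part of $\gamma^S$ that is linear in $s$. Thus $\Lambda s=s$, which proves the second claim.

\textbf{Density.} Given $s\in\cT_Q$, choose bounded $s_m\to s$ in $L^2(Q)$ that are orthogonal to the constants and the coordinates. This is possible because these are finitely many continuous linear constraints. Then $Q_{ts_m}\in\cE$ for small $t$, and differentiating the constraints at $t=0$ gives $\Lambda s_m\in\cT_Q$. The functions $\Lambda s_m$ are bounded and converge to $\Lambda s=s$. \hfill$\blacksquare$

\subsection*{Proof of Proposition~\ref{prop:classical}}

Put $M_t=\sum_jt_jM_{\Delta_j}$, $s_t=\sum_jt_js_j$ and $q_t=q\,dQ_{s_t}/dQ$. Since $q_t/q\to1$ uniformly, the submodel is continuous at $0$. We work with $\eps(\beta)$, which is a fixed invertible linear function of $X$. By \eqref{eq:resid}, its root density under the submodel is $O_t\sqrt{q_t}$, where
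\[
O_tf(x)=|\det(\Id-M_t)|^{1/2}f\bigl((\Id-M_t)x\bigr).
\]
The operators $O_t$ are unitary on $L^2(\R^V)$ and strongly continuous in $t$.

The family $O_t\sqrt q$ is pointwise continuously differentiable in $t$. By~\ref{a:smooth} and a change of variables, its Fisher information is finite and continuous. So it is differentiable in quadratic mean, with scores $\zeta_{\Delta_j}$ at $0$ \citep[Lemma~7.6]{Vaart1998}. By Lemma~\ref{lem:paths}, in $L^2(\R^V)$,
\[
O_t\sqrt{q_t}=O_t\sqrt q+\tfrac12O_t(s_t\sqrt q)+O(|t|^2)
=\sqrt q+\tfrac12\sum_jt_j(\zeta_{\Delta_j}+s_j)\sqrt q+o(|t|).
\]

Because $\zeta_\Delta$ has mean zero and the nuisance tangent space is $\cT_Q$, the efficient score is $\zeta^*_\Delta$. For $h\in\cH_Q$, the vector field $h\,q\,M_\Delta x$ and its divergence are integrable. Integration by parts gives
\[
\E[\zeta_\Delta h]=-\int h\,\operatorname{div}(q\,M_\Delta x)=\Delta^\top L_\theta h .
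\]
Hence $\cI_\theta(\Delta)=\sup_h\{2\E[\zeta_\Delta h]-\E h^2\}=\E(\zeta_\Delta^*)^2$. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:smooth}}

\textbf{Construction.} Let $a(v)\in\{1,\dots,d\}$ be the number of descendants of $v$, including $v$. For $\sigma\in(0,1)$, put $\sigma_v=\sigma^{a(v)}$ and $\lambda=\sigma^{2d+2}$. Let $Z_v\sim\mathcal N(0,1)$ and $\xi_v\sim\mathrm{Bernoulli}(1-\lambda)$ be mutually independent and independent of $\eps\sim P$. Let $Q$ be the law of
\[
\eps'=(\xi_v\eps_v+\sigma_vZ_v)_{v\in V}.
\]
The coordinates are modified independently, so $Q\in\cE$. The event $\xi_v=0$ gives~\ref{a:minor} with $\nu_v=\mathcal N(0,\sigma_v^2)$. The density $q$ is positive and infinitely differentiable, with $\partial_v\log q(\eps')=-\E[Z_v\mid\eps']/\sigma_v$. Jensen's inequality then gives~\ref{a:smooth}. As $\sigma\to0$, we have $Q\to P$ in $W_4$, and also in total variation if $P$ has a density.

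\textbf{Pulling back a moment condition.} For $h\in\cH_Q$, let $\bar h(\eps)=\E[h(\eps')\mid\eps]$, where the expectation is the explicit average over $\xi$ and $Z$. This average turns a wave on $A$ into a linear combination of waves on $A$. It also respects centering and products over disjoint sets. Hence $\bar h\in\cH_P$ and $P\bar h^2\le Qh^2$.

Write $M=M_\Delta$. Since $\partial_v\bar h(\eps)=\E[\xi_v\partial_vh(\eps')\mid\eps]$,
\[
\Delta^\top L_{(\beta,Q)}h-\Delta^\top L_\theta\bar h=\sum_{v,w}M_{vw}\,\E\bigl[\{(\xi_w-\xi_v)\eps_w+\sigma_wZ_w\}\,\partial_vh(\eps')\bigr].
\]
Gaussian integration by parts in $Z_v$ turns the $(v,w)$ expectation into $\E[h(\eps')Y_{vw}]$, where
\[
Y_{vw}=\frac{(\xi_w-\xi_v)\eps_wZ_v}{\sigma_v}+\frac{\sigma_w}{\sigma_v}\bigl(Z_vZ_w-1_{v=w}\bigr).
\]
By the Cauchy--Schwarz inequality,
\[
|\Delta^\top L_{(\beta,Q)}h|\le\Bigl(\cI_\theta(\Delta)^{1/2}+\sum_{v,w}|M_{vw}|\,\bigl\|\E[Y_{vw}\mid\eps']\bigr\|_2\Bigr)(Qh^2)^{1/2}.
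\]
The entry $M_{vw}=\sum_{p\in\pa(v)}\Delta_{pv}(T_\beta)_{pw}$ is at most $K|\Delta|$ in absolute value. It vanishes unless there is a directed walk of positive length from $w$ to $v$. It remains to show that $\E[Y_{vw}\mid\eps']\to0$ in $L^2$ for such pairs as $\sigma\to0$.

\textbf{The error terms.} The first summand of $Y_{vw}$ has norm at most $\sqrt{2\lambda}\,\sigma^{-d}\|\eps_w\|_2=O(\sigma)$. If $w$ is not a descendant of $v$, then $a(w)>a(v)$, and the second summand has norm at most $\sigma$. This completes the proof for acyclic graphs.

Otherwise $v$ lies on a directed cycle and $\sigma_w=\sigma_v$. Let $Y=Z_vZ_w-1_{v=w}$. Define $\eps^\circ_v=\eps_v$, and $\eps^\circ_u=\eps_u+\sigma_uZ_u$ for $u\neq v$. Then $\E[Y\mid\eps^\circ]=0$, as one sees by integrating over $Z_v$ first.

Let $\omega(t)$ be the total variation distance between the laws of $\eps+te_v$ and $\eps$. By~\ref{a:cycle} and the continuity of translations in $L^1$, $\omega(t)\to0$ as $t\to0$. The laws of $(Z,\eps')$ and $(Z,\eps^\circ)$ are within total variation distance $\tau=d\lambda+\E\,\omega(\sigma_vZ_v)$, and $\tau\to0$. A maximal coupling gives
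\[
|\E[Yg(\eps')]|\le2\|Y\|_2\sqrt\tau\qquad\text{whenever }|g|\le1 .
\]
So $\E[Y\mid\eps']\to0$ in $L^1$. It is bounded in $L^4$, and therefore tends to zero in $L^2$. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:lower}}

Suppose that $\Delta_1,\dots,\Delta_r$ satisfy $\cI_{\theta_0}(\sum_jt_j\Delta_j)\le|t|^2$ for all $t\in\R^r$. We claim that
\begin{equation}\label{eq:general}
\liminf_n\sup_{\theta\in U_\delta(\theta_0)}\E_\theta\,\ell\bigl(\sqrt n(\bar\beta_n-\beta)\bigr)\ge\E\,\ell\Bigl(\sum_jZ_j\Delta_j\Bigr),\qquad Z\sim\mathcal N(0,\Id).
\end{equation}
Fix $\eta>0$. Lemma~\ref{lem:smooth} gives a smooth, minorized $Q$ with $(\beta_0,Q)\in U_{\delta/2}(\theta_0)$ and $\cI_{(\beta_0,Q)}(\sum_jt_j\Delta_j)\le(1+\eta)|t|^2$. By Lemma~\ref{lem:paths}, we can approximate $\zeta^*_{\Delta_j}-\zeta_{\Delta_j}\in\cT_Q$ by bounded $s_j\in\cT_Q$. If the approximation is close enough, the submodel of Proposition~\ref{prop:classical} has Fisher information $J\preceq(1+2\eta)\Id$ at $t=0$.

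Append to each observation an independent draw from $\mathcal N(\sqrt\eta\,t,\Id)$, which $\bar\beta_n$ ignores. The information becomes $J+\eta\,\Id$. It is nonsingular and at most $(1+3\eta)\Id$. For each fixed $u$, the point $t=u/\sqrt n$ of the submodel lies in $U_\delta(\theta_0)$ for large $n$. The parametric local asymptotic minimax theorem \citep[Theorem~8.11]{Vaart1998} and Anderson's inequality bound the left side of \eqref{eq:general} from below by $\E\,\ell((1+3\eta)^{-1/2}\sum_jZ_j\Delta_j)$. Letting $\eta\to0$ proves \eqref{eq:general}. If $P_0$ has a density, all laws used can be taken arbitrarily close to $P_0$ in total variation.

\textit{(i)} By Lemma~\ref{lem:compute}, $\{\Delta:\cI_{\theta_0}(\Delta)<\infty\}$ is a subspace on which $\cI_{\theta_0}$ is a positive definite quadratic form. Let $\Delta_1,\dots,\Delta_r$ be an orthonormal basis for this form. Then $\cV(\theta_0)=\sum_j\Delta_j\Delta_j^\top$ by \eqref{eq:dual}, and \eqref{eq:general} is the assertion.

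\textit{(ii)} Apply \eqref{eq:general} with $r=1$, $\Delta_1=a\Delta$ and $\ell(x)=\min\{1,(|c^\top x|-K)_+\}$, and let $a\to\infty$. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:pilot}}

The function $\kappa$ has compact sublevel sets in $\cB$, so \eqref{eq:pilot} has a minimizer, which we choose measurably. Let $\mathcal K=\{b:\kappa(b)\le\kappa(\beta_0)+2\}$. Take $\delta$ so small that on $U=U_\delta(\theta_0)$ we have $\kappa(\beta)\le\kappa(\beta_0)+1$ and $\E|X|^4\le K$. Let $\hat\rho(b)$ be the sum in \eqref{eq:pilot}. Its population version $\rho(b;\theta)=\sum_{j>d}2^{-j}|m_j(b;\theta)|$ is jointly continuous and satisfies $\rho(\beta;\theta)=0$.

The functions $f_j(\eps(b))$, $g_j(\eps(b))$ and their product are bounded by one and Lipschitz in $b$ with constant $Kj|X|$. The bracketing maximal inequality \citep[Example~19.7 and Corollary~19.35]{Vaart1998} gives $\E\sup_{\mathcal K}|\hat m_j-m_j|\le Kjn^{-1/2}$. Hence $\sup_{\mathcal K}|\hat\rho-\rho|=O_P(n^{-1/2})$ uniformly on $U$. Comparing the minimum with the value at $b=\beta$ gives
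\[
\hat\rho(\tilde\beta_n)+n^{-1/3}\kappa(\tilde\beta_n)\le n^{-1/3}\kappa(\beta)+O_P(n^{-1/2}).
\]
Thus, uniformly on $U$, $\tilde\beta_n\in\mathcal K$ with probability tending to one, and $\rho(\tilde\beta_n;\theta)=O_P(n^{-1/3})$.

It remains to show that $\rho(b;\theta)\ge c|b-\beta|$ for some $c>0$ and all $\theta$ near $\theta_0$. For some $k$, the matrix $\Gamma_k(\theta_0)$ has full column rank. Its first $d$ rows vanish because $\E X=0$. The remaining rows form minus the Jacobian of $(m_j)_{d<j\le k}$ in $b$ at $(\beta_0;\theta_0)$. This Jacobian is jointly continuous, so the inequality holds for $b$ in a small closed ball around $\beta_0$. This proves the second assertion.

If $\theta_0$ is identified, then $\rho(b;\theta_0)>0$ for $b\neq\beta_0$, since characteristic functions determine independence. Compactness and continuity then extend the inequality to all of $\mathcal K$. \hfill$\blacksquare$

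\subsection*{Proof of Theorem~\ref{thm:upper}}

Choose $U=U_\delta(\theta_0)$ so small that on $U$ the pilot rate holds, $\E|X|^4\le K$, and $\cI_{j_0}\succeq c\,\Id$ for some $j_0$ and $c>0$. Then $\cI_k\succeq c\,\Id$ for all $k\ge j_0$. Write $\tilde O(a_n)$ for a term that is $O_P(k^Ka_n)$ uniformly on $U$, for some constant $K$. Let $\mathbb P_n$ denote the sample mean.

\textbf{Expansion.} The first two derivatives of $\hat m_j$, $j\le k$, are bounded by $Kk^2(1+\mathbb P_n|X|^2)=\tilde O(1)$, uniformly in $b$. On bounded sets of $b$, the same bound applies to the first derivatives of the entries of $\hat\Sigma$, viewed as functions of the pilot value. For $j>d$,
\[
\hat m_j(\beta)=\mathbb P_nh_j-(\mathbb P_nf_j-Pf_j)(\mathbb P_ng_j-Pg_j).
\]
Chebyshev's inequality at $b=\beta$ and the pilot rate therefore give
\[
\hat m(\beta)=\mathbb P_nh^{(k)}+\tilde O(n^{-1}),\qquad
\hat\Gamma=\Gamma_k+\tilde O(n^{-1/3}),\qquad
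\hat\Sigma=\Sigma_k+\tilde O(n^{-1/3}).
\]
Since $\|\Psi_k\|,\|\hat\Psi\|\le k$ and $\|\cI_k^{-1}\|\le1/c$, the matrices $\hat\Psi$, $\hat\cI$ and $\hat\cI^{-1}$ are also within $\tilde O(n^{-1/3})$ of $\Psi_k$, $\cI_k$ and $\cI_k^{-1}$. Taylor expansion around $\tilde\beta_n$ gives
\[
\hat m(\tilde\beta_n)=\hat m(\beta)+\hat\Gamma(\beta-\tilde\beta_n)+\tilde O(n^{-2/3}).
\]
Inserting this in \eqref{eq:onestep}, and using $\mathbb P_nh^{(k)}=\tilde O(n^{-1/2})$, we obtain
\begin{equation}\label{eq:lin}
\sqrt n(\hat\beta_n-\beta)=\sqrt n\,\mathbb P_n\phi_k+\tilde O(n^{-1/6}),\qquad \phi_k=\cI_k^{-1}\Gamma_k^\top\Psi_kh^{(k)} .
\end{equation}
The remainder tends to zero because $k=n^{o(1)}$. Since $\Psi_k\Sigma_k\Psi_k\preceq\Psi_k$,
\begin{equation}\label{eq:cov}
\E[\phi_k\phi_k^\top]\preceq\cI_k^{-1}\preceq\cI_j^{-1}\qquad\text{for }j_0\le j\le k .
\end{equation}

\textit{(i)} The function $c^\top\phi_k$ belongs to the affine set $\{h\in\cH_{P_0}:L_{\theta_0}h=c\}$. By \eqref{eq:info}, every $h$ in this set satisfies $\E h^2\ge2c^\top\Delta-\cI_{\theta_0}(\Delta)$ for all $\Delta$. Hence $\E h^2\ge c^\top\cV(\theta_0)c$ by \eqref{eq:dual}. By \eqref{eq:cov}, $c^\top\phi_k$ is a norm-minimizing sequence in this convex set. It therefore converges in $L^2(P_0)$ to the element of least norm in the closure. So $\phi_k\to\phi$ with $\E[\phi\phi^\top]=\cV(\theta_0)$. The variance of $\sqrt n\,\mathbb P_n(\phi_k-\phi)$ tends to zero, and \eqref{eq:lin} gives the claim.

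\textit{(ii)} We have $\E|\phi_k|^3\le Kk^K$ on $U$. By Lindeberg's replacement argument, replacing $\sqrt n\,\mathbb P_n\phi_k$ by a centered Gaussian vector with the same covariance changes the expectation of a test function with bounded third derivatives by $O(k^Kn^{-1/2})$, uniformly on $U$. Every loss is a uniform limit of such functions. By \eqref{eq:lin}, \eqref{eq:cov} and Anderson's inequality, for each $j\ge j_0$ and small $\delta$,
\[
\limsup_n\sup_{\theta\in U_\delta(\theta_0)}\E_\theta\,\ell\bigl(\sqrt n(\hat\beta_n-\beta)\bigr)\le\sup_{\theta\in U_\delta(\theta_0)}\E\,\ell\bigl(\mathcal N(0,\cI_j(\theta)^{-1})\bigr).
\]
Let $\delta\to0$, using the continuity of $\cI_j$, and then let $j\to\infty$.

\textit{(iii)} The eigenvalues of $\cI_k$ lie between $c$ and $Kk^K$. By \eqref{eq:lin}, the Wald statistic thus equals $|\sqrt n\,\mathbb P_n\psi_k|^2+\tilde O(n^{-1/6})$, where $\psi_k=(H\cI_k^{-1}H^\top)^{-1/2}H\phi_k$. By \eqref{eq:cov}, $\E[\psi_k\psi_k^\top]\preceq\Id$, and the third moments of $\psi_k$ are at most $Kk^K$. Apply the argument for (ii) to losses that approximate the indicator of the complement of a ball from above. This gives the uniform coverage. If $H\cV(\theta_0)H^\top$ is invertible, then $\E[\psi_k\psi_k^\top]\to\Id$ at $\theta_0$, and the limit law is $\chi^2_r$. \hfill$\blacksquare$

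\subsection*{Proof of Proposition~\ref{prop:ineff}}

The set in question is the union over $k$ of the open sets $\{\cI_k\succ\eta^{-1}\Id\}$. The informative points also form an open set. Finitely supported laws are dense in $\cE$, as one sees by rounding and recentering each coordinate. It therefore suffices to show that $\cI_\theta$ takes only the values $0$ and $\infty$ when $P$ has finite support, for then $\cV(\theta)=0$ at informative points.

Suppose that $\cI_\theta(\Delta)<\infty$. Then $\Delta^\top L_\theta h=0$ whenever $h\in\cH_P$ vanishes almost surely. Let $A,C$ be separated, let $v\in A$, and let $g$ be a centered wave on $C$. Linear combinations of waves interpolate arbitrary values and gradients on a finite set. Choose such a combination $f$ on $A$ that vanishes on the support of $P_A$, with gradient $e_v$ at one support point $x_A$ and gradient zero at the others. Taking $h=fg$ gives
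\[
\E\bigl[(M_\Delta\eps)_v\,1\{\eps_A=x_A\}\,g(\eps_C)\bigr]=0 .
\]
Hence $\E[(M_\Delta\eps)_v\,\partial_vf(\eps_A)\,g(\eps_C)]=0$ for every wave $f$ on $A$. By symmetry in $A$ and $C$, $\Delta^\top L_\theta h=0$ for all products $h$. The same is true for the coordinates, since $\E X=0$. Thus $\cI_\theta(\Delta)=0$. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:criterion}}

\textbf{Invariance.} The relation $N(w)\subseteq N(v)$ is reflexive and transitive. So $\fa$ is an algebra, and it contains the inverses of its invertible elements. For $F\in\fa$, the vector $(F\eps)_A$ depends only on $\eps_{A^*}$, where
\[
A^*=\{w:N(w)\subseteq N(v)\text{ for some }v\in A\}.
\]
If $A,C$ are separated, then so are $A^*,C^*$. Indeed, let $N(w)\subseteq N(v)$, $N(w')\subseteq N(v')$ and $w'\in N(w)$. Then $w'\in N(v)$, so $v\in N(w')\subseteq N(v')$, which is impossible for $v\in A$ and $v'\in C$. Hence $F\eps$ has its law in $\cE$, as observed by \citet[proof of Lemma~3.3]{TDE2024}.

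Take $F=\Id+tM$ with $M\in\fa$ and differentiate the constraints at $t=0$. This gives $\E[(M\eps)^\top\nabla h(\eps)]=0$ for all $P\in\cE$ and $h\in\cH_P$.

\textbf{Openness in (i).} Fix a complement $\mathfrak b$ of $\fa$ in the space of matrices. The law $P$ is rigid if and only if finitely many of the linear forms $M\mapsto\E[(M\eps)^\top\nabla h(\eps)]$, with $h$ a product of centered waves, are jointly injective on $\mathfrak b$. For fixed waves these forms are continuous in $P$.

\textbf{Density in (i).} Let $\chi$ be the characteristic function of $P\in\cE$, and put $\psi_M(u)=u^\top M\nabla\log\chi(u)$ near $u=0$. For $y\notin N(v)$ and small $a,b$, consider the complex moment function
\[
h(x)=\bigl(e^{iax_v}-\chi(ae_v)\bigr)\bigl(e^{ibx_y}-\chi(be_y)\bigr).
\]
A direct computation gives $\E[(M\eps)^\top\nabla h(\eps)]=\chi(ae_v)\chi(be_y)\,\Phi_P(M)$, where
\[
\Phi_P(M)=\psi_M(ae_v+be_y)-\psi_M(ae_v)-\psi_M(be_y).
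\]
We view $\Phi_P(M)$ as a function of $(v,y,a,b)$. It is linear in $M$ and additive under convolution of laws.

Let $\mathcal J$ consist of the unit vectors $e_y$ and of one vector $c_{yw}(e_y+e_w)$ for each edge $y\leftrightarrow w$, with distinct constants $c_{yw}>1$. Let $\Pi_\tau$ be the law of $\sum_{z\in\mathcal J}z(\xi_z-\xi'_z)$, with independent Poisson variables of mean $\tau/2$. Separated sets depend on disjoint sets of these variables, so $\Pi_\tau\in\cE$. Its log characteristic function is $\tau\sum_z(\cos u^\top z-1)$. No $z\in\mathcal J$ has both $z_v\ne0$ and $z_y\ne0$, and therefore
\[
\Phi_{\Pi_1}(M)=-a\sum_z(Mz)_v\sin(bz_y)-b\sum_z(Mz)_y\sin(az_v).
\]
Suppose that this vanishes for all small $a,b$. Differentiating twice in $b$ removes the second sum. The nonzero numbers $z_y$ are positive and distinct, so $(Mz)_v=0$ whenever $z_y\neq0$. Hence $M_{vw}=0$ for all $w\in N(y)$ and all $y\notin N(v)$, that is, $M\in\fa$.

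So $\Phi_{\Pi_1}$ is injective on $\mathfrak b$, already when evaluated at finitely many points. At these points $\Phi_{P*\Pi_\tau}=\Phi_P+\tau\Phi_{\Pi_1}$, and some maximal minor of this map is a nonzero polynomial in $\tau$. Thus $P*\Pi_\tau\in\cE$ is rigid for all but finitely many $\tau>0$, and it tends to $P$ as $\tau\to0$.

\textbf{Parts (ii) and (iii).} Define
\[
\cZ_\beta=\{\Delta:M_\Delta\in\fa\}=\bigl\{\Delta:\Delta_{\pa(v),v}^\top\,T_\beta[\pa(v),R_v]=0\text{ for all }v\bigr\}.
\]
All left null vectors of a matrix vanish in coordinate $p$ if and only if deleting row $p$ lowers the rank. For generic $\beta$, the coordinate $\Delta_e$ thus vanishes on $\cZ_\beta$ if and only if $e$ is essential.

If $P$ is rigid, then $\cZ_\beta=\{\cI_\theta=0\}$, which is the kernel of $\cI_k$ for large $k$. If $\Delta_e$ vanishes on this space, then $2\Delta_e-\cI_\theta(\Delta)\le2\Delta_e-\Delta^\top\cI_k\Delta$ is bounded above. Otherwise it is unbounded. This proves (ii).

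For $\Delta\in\cZ_\beta$ and small $t$, the residual $\eps(\beta+t\Delta)=(\Id-tM_\Delta)\eps$ has its law in $\cE$. So $\beta+t\Delta$ yields the same law of $X$, which proves (iii). \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:acyclic}}

\textbf{Density.} Given $\eps\sim P\in\cE$, let $\eps'=\eps+\tau\sum_{z\in\mathcal J}z\xi_z$, with $\mathcal J$ as above and independent $t_5$ variables $\xi_z$. Its law is in $\cE$ and tends to $P$ as $\tau\to0$. If $a^\top\eps'$ and $b^\top\eps'$ are independent, then $\E[(a^\top\eps')^4(b^\top\eps')^4]<\infty$. Since $\E\xi_z^8=\infty$, conditioning on all variables except $\xi_z$ shows that $(a^\top z)(b^\top z)=0$ for every $z$.

Hence $a_yb_y=0$ for all $y$, and $a_wb_y+a_yb_w=0$ for $w\leftrightarrow y$. The two summands have product zero, so both vanish. The laws satisfying~\ref{a:ds} are therefore dense, and so is their intersection with the open dense set of rigid laws.

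\textbf{Reduction to $G'$.} Let $\Theta^\circ$ be the set of $\theta$ with $\cZ_\beta\cap\R^{D'}=\{0\}$. Equivalently, every $T_\beta[\pa'(v),R_v]$ has full row rank. This set is open and contains $\theta_0$. On $\Theta^\circ$, the matrix $T_\beta[\pa(v),R_v]$ has its maximal rank $|\pa'(v)|$. So $\cZ_\beta$ is a complement of $\R^{D'}$ that depends continuously on $\beta$, and the essential coordinates vanish on it.

Given $\gamma\in\R^{D\setminus D'}$ and $\theta\in\Theta^\circ$, let $\Delta\in\cZ_\beta$ be the unique element with $(\beta+\Delta)_{D\setminus D'}=\gamma$. Put $F=\Id-M_\Delta\in\fa$, and define
\[
\pi_\gamma(\theta)=(\beta+\Delta,\ \text{law of }F\eps).
\]
We have $T_{\beta+\Delta}=T_\beta F^{-1}$, and hence $\cZ_{\beta+\Delta}=\cZ_\beta$. Thus $\pi_\gamma$ is a continuous map from $\Theta^\circ$ to itself, and $\pi_{\gamma'}\circ\pi_\gamma=\pi_{\gamma'}$. It preserves the law of $X$ and the essential coefficients.

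Let $\theta_0'=(\beta_0',P_0')=\pi_0(\theta_0)$, a parameter for $G'$, and let $\gamma_0=(\beta_0)_{D\setminus D'}$. The map $\pi_0$ sends small neighbourhoods of $\theta_0$ in the model of $G$ into small neighbourhoods of $\theta_0'$ in the model of $G'$. The map $\pi_{\gamma_0}$ does the reverse. As $\delta\to0$, every estimator of the essential coefficients therefore has the same local risk in both models. By Theorems~\ref{thm:lower} and~\ref{thm:upper} and Lemma~\ref{lem:pilot}, it remains to show that $\theta_0'$ is informative and identified in $G'$. Below, $M_\Delta$ and $\eps$ refer to $\theta_0$, and $F$ is the matrix that defines $\pi_0(\theta_0)$.

\textbf{The point $\theta_0'$ is informative.} Since $F^{-1}\in\fa$, the invariance argument shows that $h\circ F^{-1}\in\cH_{P_0'}$ for every $h\in\cH_{P_0}$. For $\Delta\in\R^{D'}$, the chain rule gives
\[
\Delta^\top L_{\theta_0'}(h\circ F^{-1})=\E[(F^{-1}M_\Delta\eps)^\top\nabla h(\eps)].
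\]
If $\cI_{\theta_0'}(\Delta)=0$, rigidity gives $F^{-1}M_\Delta\in\fa$. Then $\Delta\in\cZ_{\beta_0}\cap\R^{D'}=\{0\}$.

\textbf{The point $\theta_0'$ is identified.} We follow \citet[Lemma~3.3]{TDE2024}. Suppose that $b\in\R^{D'}$ and that $\eps(b)=F'\eps$ has its law in $\cE$, where $F'=\Id-M_{b-\beta_0}$. Since $G$ is acyclic, $F'$ has unit diagonal. For $y\notin N(v)$, the variables $(F'\eps)_v$ and $(F'\eps)_y$ are independent. Condition~\ref{a:ds} then gives $F'_{vw}=F'_{vw}F'_{yy}=0$ for all $w\in N(y)$. So $F'\in\fa$ and $b-\beta_0\in\cZ_{\beta_0}$. It follows that $b-\beta_0'\in\cZ_{\beta_0}\cap\R^{D'}=\{0\}$. \hfill$\blacksquare$

\end{document}
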